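# The Price of Electoral Control by Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

In control by partition, the chair of an election splits the candidates or the voters and holds a two-round election. Carleton et al. showed that no two of the twelve standard constructive partition types coincide in general. They refined this result by studying the set of all candidates that a type lets the chair elect. We ask how bad a member of that set can be. We measure badness by metric distortion and call the answer the *price* of the type. Throughout, election systems are deterministic, take an unordered collection of rankings, and always elect at least one candidate.

We prove that distortion adds across rounds. When subelection ties promote, a system of distortion $D$ has price at most $2D+1$, and $h$ rounds of partitioning give at most $h(D+1)-1$. The bound $2D+1$ is attained for every $D>2+\sqrt5$. When ties eliminate, every neutral system has infinite price.

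We then find the best possible guarantee. Among systems that never tie, the least price is exactly 5 for each of the twelve types, and one polynomial-time system attains all twelve optima. If tied winners count as elected, no system at all has price below 5 for partition of candidates, under either tie-handling rule. For plurality with $m\ge2$ candidates and ties promoting, the price equals the uncontrolled distortion, $2m-1$.

## 1 Introduction

Groups of people and of software agents often choose in stages, and whoever arranges the stages can influence the choice. Computational social choice studies this influence under the name electoral control (Bartholdi, Tovey, and Trick, 1992). The usual questions are whether the chair can change the outcome and how hard it is to find a way to do so. This paper asks how much the voters stand to lose.

Consider a town that surveys its twelve rivers. For each river it maps the houses that could be flooded, and it checks carefully that no two maps are the same. The survey is useful, but it does not say how deep the water gets. Two rivers might threaten different streets and still call for walls of the same height.

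Carleton et al. (2024) drew such maps for control. To each election system $\mathcal E$ and control type $\mathcal T$ they attached a function $f_{\mathcal E\text{-}\mathcal T}$ that lists the candidates for whom the attack succeeds. They then determined which of these functions always coincide ("collapse") and which contain one another. No two of the twelve constructive partition types collapse in general. Many pairs are incomparable, so containment cannot tell us which attack is the more dangerous.

For these twelve types, $f_{\mathcal E\text{-}\mathcal T}$ maps an election to a set of its candidates. It is therefore itself an election system, and we can ask how good a system it is. We use a standard yardstick, metric distortion. Voters and candidates lie in an unknown metric space, and voters rank candidates by distance. A winner's total distance to the voters is compared with that of the best candidate. Without control, the best achievable worst-case ratio is 3 (Gkatzelis, Halpern, and Shah, 2020).

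Why does the question matter? An NP-hardness result gives no protection on the instances that the chair manages to solve. A bound on the price holds however much the chair knows and can compute. It also puts incomparable control types on one scale.

One might expect two rounds to square the distortion, since the winner is within a factor $D$ of a finalist who is within a factor $D$ of the best candidate. We show that the losses add. For every system that always has a winner, the price is at most $2D+1$ when ties promote. A system of distortion 5 thus has price at most 11, where squaring would give 25.

The best possible price is 5. For systems that never tie, the lower bound needs only small examples. A system that may tie has a natural defense against those examples: it can declare every close contest tied, so that a strong candidate is not lost narrowly in the first round. Our main lower bound shows that no such defense beats 5 against partition of candidates, when tied winners count as elected. The proof finds the point at which the system starts to admit further winners. It uses an election just before that point as the first round, and one just after it as the final round.

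In short, among systems that never tie, twelve control types that differ as sets all have the same optimal price.

## 2 Preliminaries

An *election* $(C,V)$ consists of a finite set $C$ of candidates, drawn from an infinite supply of names, and a finite multiset $V$ of linear orders of $C$. We treat each vote as a voter $v$, with order $\succ_v$ and reflexive closure $\succeq_v$. For $A\subseteq C$, the election $(A,V)$ has the votes restricted to $A$.

An *election system* $\mathcal E$ maps each election to a set $\mathcal E(C,V)\subseteq C$ of winners. It is

- *strongly voiced* if there is a winner whenever $C\ne\emptyset$;
- *resolute* if there is exactly one winner whenever $C$ and $V$ are nonempty;
- *neutral* if renaming the candidates renames the winners accordingly.

Every system whose price we study is assumed to be strongly voiced.

There are three partition actions. Each produces a set $F$ of finalists, and the outcome is $\mathcal E(F,V)$.

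1. **PC** (partition of candidates). The chair splits $C$ into $C_1$ and $C_2$. The finalists are the survivors of $(C_1,V)$ and all of $C_2$.
2. **RPC** (run-off partition of candidates). The finalists are the survivors of $(C_1,V)$ and of $(C_2,V)$.
3. **PV** (partition of voters). The chair splits $V$ into $V_1$ and $V_2$. The finalists are the survivors of $(C,V_1)$ and of $(C,V_2)$.

Under the tie-handling rule TP (ties promote), all winners of a subelection survive. Under TE (ties eliminate), only a unique winner survives. The chair's goal is to make a given candidate a winner (NUW) or the unique winner (UW). These choices give the twelve constructive partition types, with names such as CC-PC-TP-NUW. For such a type $\mathcal T$, the set $f_{\mathcal E\text{-}\mathcal T}(C,V)$ consists of the candidates for whom some partition achieves the goal.

A *consistent metric* for $(C,V)$ is a pseudometric $d$ on $V\cup C$ such that $c\succ_v c'$ implies $d(v,c)\le d(v,c')$. We write
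$$\mathrm{cost}(c)=\sum_{v\in V}d(v,c),\qquad d(z,A)=\min_{c\in A}d(z,c).$$
The *distortion* $\mathrm{dist}(\mathcal E)$ is the least $D\ge1$ such that $\mathrm{cost}(w)\le D\cdot\mathrm{cost}(o)$ for every election with at least one vote, every consistent metric, every winner $w$, and every candidate $o$. It is $\infty$ if no such $D$ exists.

**Definition 2.1.** The *price* of $\mathcal T$ for $\mathcal E$ is
$$\mathrm{price}(\mathcal E,\mathcal T)=\max\{\mathrm{dist}(\mathcal E),\ \mathrm{dist}(f_{\mathcal E\text{-}\mathcal T})\}.$$

The first term is there because the chair may leave the election alone. Destructive partition control uses the same actions as constructive control. So an upper bound for an NUW type also covers whoever wins after the corresponding destructive attack.

We build metrics with the next lemma. It is the "biased metric" construction of Charikar and Ramakrishnan (2022), and we repeat their short proof.

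**Lemma 2.2.** *Give each candidate $c$ a level $y(c)\ge0$ and each voter $v$ a radius $x(v)\ge0$, such that $y(c)-y(c')\le2x(v)$ whenever $c\succeq_v c'$. Let*
$$\mu_v(c)=\min\{y(c')\mid c\succeq_v c'\}.$$
*Then there is a consistent metric with $d(v,c)=x(v)+\mu_v(c)$. In particular, if $y(o)=0$ then $\mathrm{cost}(o)=\sum_v x(v)$.*

**Proof.** The stated distances do not decrease as we go down a vote. Use them as edge lengths in the complete bipartite graph on $V$ and $C$, and take shortest paths.

A simple path from $v$ to $c$, other than the direct edge, has at least three edges. Its first edge has length at least $x(v)$. Its last two edges pass through a voter $u$, and have total length at least $2x(u)+\mu_u(c)\ge y(c)\ge\mu_v(c)$. So no path is shorter than the direct edge. ∎

**Lemma 2.3.**

1. *If $r\ge1$ voters prefer $a$ to $b$ and the other $s$ prefer $b$ to $a$, then $\mathrm{cost}(a)\le(1+2s/r)\,\mathrm{cost}(b)$ in every consistent metric.*
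2. *Suppose that $\mathrm{dist}(\mathcal E)<\infty$, that $V\neq\emptyset$, and that every vote ranks a nonempty set $X$ above $C-X$. Then $\mathcal E(C,V)\subseteq X$.*

**Proof.** For part 1, each of the $r$ voters has $d(a,b)\le2d(v,b)$, so $d(a,b)\le2\,\mathrm{cost}(b)/r$. Also $\mathrm{cost}(a)\le\mathrm{cost}(b)+s\,d(a,b)$.

For part 2, put $V$ and $X$ at one point and $C-X$ at another. ∎

## 3 Results

We first bound the price of an arbitrary system in terms of its distortion. We then determine the best price that a system can have, and finally compute the price of plurality.

### 3.1 The General Case

Distortion compares a winner only with the candidates who took part. The next lemma compares the winner with an absent candidate. Its point is that the extra term is not multiplied by $D$.

**Lemma 3.1.** *Let $\mathrm{dist}(\mathcal E)=D<\infty$. Let $d$ be consistent with an election $(C,V)$ that has $n\ge1$ voters. Let $F\subseteq C$ and $w\in\mathcal E(F,V)$. Then for every $o\in C$,*
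$$\mathrm{cost}(w)\le D\cdot\mathrm{cost}(o)+n\cdot d(o,F).$$

**Proof.** Let $a\in F$ be nearest to $o$, and let $\delta=d(o,a)$. Set $x(v)=d(v,o)$, and set $y(c)=d(c,o)-\delta$ for $c\in F$. If $c\succeq_v c'$, then
$$d(c,o)\le d(c,v)+x(v)\le d(c',v)+x(v)\le d(c',o)+2x(v).\tag{1}$$
So Lemma 2.2 gives a metric $d'$ consistent with $(F,V)$. Since $y(a)=0$, the $d'$-cost of $a$ is $\sum_v x(v)=\mathrm{cost}(o)$. Hence the $d'$-cost of $w$ is at most $D\cdot\mathrm{cost}(o)$.

For each $c\in F$ with $w\succeq_v c$ we have
$$d(v,w)\le d(v,c)\le x(v)+y(c)+\delta.$$
Minimizing over such $c$ gives $d(v,w)\le d'(v,w)+\delta$. Now sum over $v$. ∎

The lemma applies equally well to more than two rounds. A *0-round procedure* on $(C,V)$ has outcome $C$. For $h\ge1$, an *$h$-round procedure* does the following.

1. It splits either $C$ or $V$ into one or more nonempty parts.
2. On each resulting election it runs a procedure with at most $h-1$ rounds.
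3. It chooses any $F\subseteq C$ that contains all their outcomes. Its own outcome is $\mathcal E(F,V)$.

**Theorem 3.2.** *Let $\mathcal E$ be strongly voiced with distortion $D<\infty$, and let $h\ge1$. Let $w$ be in the outcome of an $h$-round procedure on an election with at least one vote. Then for every consistent metric and every candidate $o$,*
$$\mathrm{cost}(w)\le\bigl(h(D+1)-1\bigr)\,\mathrm{cost}(o).$$

**Proof.** We use induction on $h$. Along with the theorem, we prove that the outcome $W$ of an $h$-round procedure on $n$ voters satisfies
$$n\cdot d(o,W)\le h(D+1)\,\mathrm{cost}(o).\tag{2}$$
For $h=0$ this holds because $o\in W$.

Let $h\ge1$. We claim that $n\cdot d(o,F)\le(h-1)(D+1)\,\mathrm{cost}(o)$. If the candidates were split, apply (2) to the part containing $o$. If the voters were split, apply (2) to each part, note that $F$ contains that part's outcome, and add the inequalities.

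Lemma 3.1 now gives the stated bound for each $w\in W$. Since $W\ne\emptyset$ and $n\cdot d(o,w)\le\mathrm{cost}(o)+\mathrm{cost}(w)$, inequality (2) follows. ∎

**Corollary 3.3.** *Let $\mathcal E$ be strongly voiced with distortion $D$. Then $D\le\mathrm{price}(\mathcal E,\mathcal T)\le2D+1$ for each of the six constructive TP types. If $\mathcal E$ is also resolute, this holds for all twelve types.*

**Proof.** Under TP, each of the three actions is a 2-round procedure. In PC, the part $C_2$ gets a 0-round procedure. In PV with an empty part, that part's survivors are simply extra members of $F$. For resolute systems, TE and TP agree on every subelection that has candidates and votes. ∎

The bound cannot be improved in general, not even in its additive constant.

**Theorem 3.4.** *For each real $D>2+\sqrt5$ there is a strongly voiced system of distortion $D$ whose price is $2D+1$ for all six constructive TP types.*

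**Proof.** Write $D=1+2\lambda$. Then $\lambda>(1+\sqrt5)/2$, and so $1+1/\lambda<\lambda$. For each integer $r$, let $s=\lfloor\lambda r\rfloor$, and consider only $r$ so large that $s\geq r$ and $1+r/s\le\lambda$.

Let $C=\{a,o,t,w\}$ and $V=V_1\cup V_2$, where

- $V_1$ has $r$ votes $a\succ o\succ w\succ t$ and $s$ votes $o\succ t\succ a\succ w$;
- $V_2$ has the two votes $w\succ t\succ a\succ o$ and $t\succ w\succ a\succ o$.

Start from a strongly voiced system of distortion 3, such as the system $\mathcal M$ of Section 3.2. For every such $r$, redefine it on these elections:
$$\mathcal E(\{a,o\},V)=\mathcal E(C,V_1)=\{a\},$$
$$\mathcal E(\{t,w\},V)=\mathcal E(C,V_2)=\{t,w\},$$
$$\mathcal E(\{a,t,w\},V)=\{w\}.$$

We check that the distortion is at most $D$. Lemma 2.3(1) handles every comparison in these elections except that of $w$ with $a$ in the last one.

For that comparison, let $X_1$ and $X_2$ be the total distances to $a$ of the $r$ voters and of the $s$ voters. Each of the $s$ voters $v$ prefers $t$ to $a$, so $d(t,a)\le2d(v,a)$. Hence $d(t,a)\le2X_2/s$. Each of the $r$ voters $v$ prefers $w$ to $t$, so $d(v,w)\le d(v,a)+d(t,a)$. Hence $d(w,a)\le2X_1/r+d(t,a)$. Both voters of $V_2$ prefer $w$ to $a$. Therefore
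$$\begin{aligned}\mathrm{cost}(w)&\le\mathrm{cost}(a)+r\,d(t,a)+s\,d(w,a)\\&\le\mathrm{cost}(a)+2(s/r)X_1+2(1+r/s)X_2\\&\le D\cdot\mathrm{cost}(a).\end{aligned}$$

Under TP, the partition $(\{a,o\},\{t,w\})$ makes $w$ the unique winner for PC and for RPC. The partition $(V_1,V_2)$ does so for PV.

Give $o,a,t,w$ the levels $0,2,2,4$. Give the $r$ voters radius 1, the $s$ voters radius 0, and the voters of $V_2$ radius 2. Lemma 2.2 yields $\mathrm{cost}(o)=r+4$ and $\mathrm{cost}(w)\ge3r+4s$. The lower bound $(3r+4s)/(r+4)$ tends to $3+4\lambda=2D+1$. By Corollary 3.3, the distortion is exactly $D$ and each of the six prices is exactly $2D+1$. ∎

Under TE, systems that tie behave very differently.

**Theorem 3.5.** *Let $\mathcal E$ be strongly voiced.*

1. *For each of the four constructive PC-TE and RPC-TE types, the price is finite if and only if $\mathcal E$ is resolute and has finite distortion.*
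2. *If $\mathcal E$ is neutral, the price is infinite for all six constructive TE types.*

**Proof.** For part 1, the "if" direction is Corollary 3.3, and a finite price implies finite distortion by definition. Suppose that $(A,V)$, with $V\ne\emptyset$, has two or more winners. Add a candidate $b$ at the bottom of every vote. The partition $(A,\{b\})$ eliminates all of $A$ and makes $b$ the unique winner. Placing $V$ and $A$ at one point and $b$ at another shows that the price is infinite.

For part 2, a neutral system ties on two opposite votes over two candidates, so part 1 covers PC and RPC. For PV we may assume finite distortion. Let $V_1$ have $N$ votes $a\succ b\succ z$ and $N$ votes $b\succ a\succ z$. Let $V_2$ be the single vote $z\succ a\succ b$.

By neutrality and Lemma 2.3(2), $a$ and $b$ tie in the first subelection, and $z$ uniquely wins the second. So $z$ is the only finalist. Put $a$, $b$, and $V_1$ at 0, and put $z$ and $V_2$ at 1. Then $\mathrm{cost}(z)/\mathrm{cost}(a)=2N$, which is unbounded. ∎

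### 3.2 The Best Possible Price

Call $w$ *matchable* in $(A,U)$ if there is a bijection $\pi:U\to U$ such that each voter $v$ ranks $w$ at least as high as the first choice of $\pi(v)$ in $A$. Gkatzelis, Halpern, and Shah (2020) proved that every election with at least one candidate has a matchable candidate. Kizilkaya and Kempe (2022) gave a short proof.

Let $\mathcal M$ elect all matchable candidates, and let $\mathcal M_{\rm lex}$ elect the alphabetically first of them. Both can be computed in polynomial time by bipartite matching. The first is neutral and the second is resolute.

The next proof applies the usual analysis of matchable candidates twice. For voter partitions this argument appears in the work of Chen, Cheng, and Wang (2026).

**Theorem 3.6.** *Both $\mathcal M$ and $\mathcal M_{\rm lex}$ have distortion at most 3. The price of $\mathcal M$ is at most 5 for the six constructive TP types. The price of $\mathcal M_{\rm lex}$ is at most 5 for all twelve types.*

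**Proof.** Fix a consistent metric and a candidate $o$. If $w$ is matchable in $(A,U)$, then
$$d(v,w)\le d(v,o)+d(o,\pi(v))+d(\pi(v),A).$$
Summing gives
$$\sum_{v\in U}d(v,w)\le2\sum_{v\in U}d(v,o)+\sum_{v\in U}d(v,A).\tag{3}$$
If $o\in A$, the right side is at most $3\sum_{v\in U}d(v,o)$. This proves the distortion bound.

It also shows that, in each case of the theorem, the finalists satisfy $\sum_{v\in V}d(v,F)\le3\,\mathrm{cost}(o)$. This is immediate if $o\in F$. Otherwise, for PC and RPC, use a survivor of the subelection containing $o$. For PV, use a survivor of each nonempty part, and add. Applying (3) to $(F,V)$ gives $\mathrm{cost}(w)\le5\,\mathrm{cost}(o)$. ∎

We now turn to lower bounds.

**Theorem 3.7.** *Every strongly voiced system has price at least 5 for the four constructive PC-TE and RPC-TE types and for CC-PV-TE-NUW. If it is also resolute, its price is at least 5 for all twelve types.*

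**Proof.** We may assume that $\mathcal E$ has finite distortion.

*Candidate partitions.* By Theorem 3.5(1), we need only treat resolute systems. Write $c\to c'$ if $c$ wins the election on $\{c,c'\}$ that has one vote each way. This defines a tournament on names, so there are distinct names with $w\to a\to o$.

Take the two votes $o\succ w\succ a$ and $a\succ o\succ w$. The partition $(\{a,o\},\{w\})$ makes $w$ the unique winner for PC and RPC, under either tie-handling rule. On the real line, put $w,o,a$ at $-2,0,2$ and the two voters at 0 and 1. Then $\mathrm{cost}(w)=5$ and $\mathrm{cost}(o)=1$.

*Voter partitions.* Fix $N\ge1$ and two disjoint pairs of names. Label pair $i$ as $\{a_i,w_i\}$ so that $w_i$ is a winner of the election on that pair with $N+1$ votes each way. Let $C$ consist of the four names, and let $V_1$ consist of

- $N$ votes $a_2\succ w_1\succ a_1\succ w_2$;
- $N$ votes $a_1\succ w_2\succ a_2\succ w_1$;
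- one vote $a_1\succ a_2\succ w_1\succ w_2$.

Give $a_2$ level 0 and all other candidates level 2. Give the first $N$ voters radius 0 and all other voters radius 1. Lemma 2.2 gives
$$\mathrm{cost}(w_1)\ge5N,\qquad\mathrm{cost}(a_2)\le N+2,$$
even if one arbitrary vote is added. Exchanging the indices and the two large groups gives a metric with the same bounds for $w_2$ and $a_1$.

If some $w_i$ is a winner of $(C,V_1)$, then $\mathrm{dist}(\mathcal E)\ge5N/(N+2)$. Otherwise, under TE, the survivors of $(C,V_1)$ are contained in $\{a_i\}$ for some $i$. Let $V_2$ be one vote that ranks $w_i$ first. By Lemma 2.3(2), $w_i$ uniquely wins $(C,V_2)$.

The finalists are then either $w_i$ alone, or $a_i$ and $w_i$ with $N+1$ votes each way. In both cases $w_i$ is a winner. If $\mathcal E$ is resolute, the same holds under TP and the win is unique. So the price is at least $5N/(N+2)$ for every $N$. ∎

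Under TP, a system can escape these examples by declaring close contests tied. The next theorem covers all such systems.

**Theorem 3.8.** *Every strongly voiced system has price at least 5 for CC-PC-TP-NUW.*

**Proof.** We may assume that $\mathcal E$ has finite distortion. Fix $k\ge3$, and let $n=3\cdot4^k$ and $\varepsilon=2^{1-k}$. Sizes of groups of votes are given as fractions of $n$.

*Step 1: a family of elections.* For distinct names $c_0,\dots,c_k$, the vote of *type $j$* is
$$c_j\succ c_{j-1}\succ\dots\succ c_0\succ c_k\succ\dots\succ c_{j+1}.$$
Type $k$ is $c_k\succ\dots\succ c_0$.

Let $q$ range over the multiples of $1/(3\cdot2^k)$ in $[0,1/3]$. The election $G(q)$ has $n$ votes, of which a fraction $p_j$ have type $j$, where
$$p_0=1-2q,\qquad p_j=2^{1-j}q\quad(1\le j<k),\qquad p_k=p_{k-1}.$$
All the numbers $np_j$ are integers. We have $p_1+\dots+p_k=2q$ and $p_k\le\varepsilon$, and
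$$p_{j+1}+\dots+p_k=p_j\qquad(1\le j<k).\tag{4}$$

Call $q$ *safe* if $c_0$ is the unique winner of $G(q)$ for every choice of the names $c_0,\dots,c_k$. By Lemma 2.3(2), 0 is safe.

*Step 2: the final round.* We will find

- an $n$-vote election on a candidate set $F$, with a winner $w$;
- a set $H\subseteq F$ containing $w$, and a candidate $a\in F-H$;
- numbers $0\le p\le q\le1/3$, and a safe $q'$ with $|q-q'|\le\varepsilon$.

The votes will split into the four groups below, each of size at least its nominal size minus $\varepsilon$.

| Group | Property of its votes | Nominal size |
|---|---|---|
| B | all of $F-H$ is above all of $H$ | $1-2q$ |
| T | $a$ is above all of $H$ | $p$ |
| L | all of $F-H$ is above $w$ | $2q-2p$ |
| J | no requirement | $p$ |

Suppose first that every value is safe. Take a three-candidate cycle with $n/3$ votes of each kind. Label it so that $w$ is a winner and the votes are
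$$b\succ a\succ w,\qquad a\succ w\succ b,\qquad w\succ b\succ a.$$
These are B, T, and J respectively, and L is empty. Set $H=\{w\}$ and $p=q=q'=1/3$.

Otherwise, let $q$ be the least value that is not safe, and let $q'$ be the preceding value. For some choice of names, $G(q)$ has a winner $w=c_j$ with $j\ge1$. Use that election. Set $H=\{c_1,\dots,c_j\}$ and $a=c_{j+1}$, where $c_{k+1}$ means $c_0$.

Let B be type 0, let L be types $1,\dots,j-1$, let J be type $j$, and let T be the types greater than $j$. The required properties can be read off the votes. If $j<k$, take $p=p_j$. By (4), the sizes are then exactly the nominal ones. If $j=k$, take $p=0$. Then only L can fall short, and it does so by $p_k\le\varepsilon$.

*Step 3: the first round.* Take $G(q')$ with $a$ in the role of $c_0$ and with new names in all other roles. Let $A$ be its candidate set, so $A\cap F=\{a\}$. Let $o$ be the candidate in the role of $c_1$. Since $q'$ is safe, $a$ is the unique winner.

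Split its votes into three groups.

- Type 1 ranks $o$ first and $a$ second. Its nominal size is $q$.
- Type 0 ranks $a$ first. Its nominal size is $1-2q$.
- Types $\ge2$ rank $o$ above $a$. Their nominal total size is $q$.

By (4) and the choice of $q'$, each group again has size at least its nominal size minus $\varepsilon$.

*Step 4: joining the rounds.* We pair the $n$ votes over $A$ with the $n$ votes over $F$, and merge each pair as follows. Start with the vote over $F$. Put the members of $A$ that are ranked above $a$ at the very top. Insert the members of $A$ that are ranked below $a$ immediately after $a$. In both places, keep their order.

The merged vote restricts to the two original votes. So, however we pair the votes, the partition $(A,F-\{a\})$ makes $w$ a winner.

Give $o$ level 0, the members of $H$ level 4, and all other candidates level 2. Pair the votes and assign radii as follows.

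| Vote over $A$ | Vote over $F$ | Nominal size | Radius | Lower bound on $\mu_v(w)$ |
|---|---|---|---|---|
| type 1 | B | $q$ | 0 | 4 |
| type 0 | B | $1-3q$ | 1 | 4 |
| type 0 | T | $p$ | 1 | 2 |
| type 0 | L | $q-p$ | 2 | 4 |
| type $\ge2$ | L | $q-p$ | 1 | 4 |
| type $\ge2$ | J | $p$ | 1 | 2 |

The nominal sizes are nonnegative. For each of the seven groups, the rows that use it add up to its nominal size.

The radii meet the condition of Lemma 2.2. In the first row, levels never decrease down the merged vote. In each row of radius 1, $o$ is above all of $H$, so no level exceeds a later one by more than 2. Radius 2 is valid for any vote.

The last column is also correct. In the B and L rows, every candidate below $w$ belongs to $H$. In the other two rows, $o$ is above $w$.

With the nominal sizes, the mean radius is
$$(1-3q)+p+2(q-p)+(q-p)+p=1-p,$$
and the mean of the last column is
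$$4(1-2p)+2(2p)=4(1-p).$$

To allow for shortfalls, give each row the size $\max\{0,\text{nominal size}-\varepsilon\}$. These sizes correspond to whole numbers of votes, and no group is overdrawn. At most $6\varepsilon n$ votes remain on each side. Pair them arbitrarily and give them radius 2.

In every row, the radius and the last entry sum to at most 6. So Lemma 2.2 gives
$$\frac{\mathrm{cost}(w)}{\mathrm{cost}(o)}\ge\frac{5(1-p)-36\varepsilon}{1-p+12\varepsilon}.$$
Since $1-p\ge2/3$, the right side tends to 5 as $k\to\infty$. ∎

Theorems 3.6–3.8 together give the following.

**Corollary 3.9.**

1. *Among strongly voiced resolute systems, the least price of each of the twelve constructive partition types is exactly 5.*
2. *Fix TP or TE, and let the chair choose among PC, RPC, and PV in the NUW model. Among all strongly voiced systems, the least value of the largest of the three prices is exactly 5.*
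3. *If the system must also be neutral, that value is 5 under TP and $\infty$ under TE.*

For the last claim under TE we also use Theorem 3.5(2).

### 3.3 Plurality

Plurality elects the candidates with the most first places. With $m$ candidates its distortion is $2m-1$ (Anshelevich et al., 2018). Plurality is neutral, so its TE prices are infinite. Carleton et al. show that its six constructive TP types are all different as sets. Nevertheless, none of them worsens its worst case.

**Theorem 3.10.** *On elections with $m\ge2$ candidates, the price of plurality is exactly $2m-1$ for each of the six constructive TP types.*

**Proof.** For the lower bound, put $w$ at 2 and all other candidates at 0. One voter at 1 ranks $w$ first. There are $m-1$ voters at 0, and each ranks a different one of the other candidates first. Then $w$ is a winner without any control, and the cost ratio is $2m-1$.

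For the upper bound, let $w$ win the final round $(F,V)$, let $n=|V|$, and fix $o\ne w$. Let $S$ be the set of voters whose first choice in $F$ is $w$. Then $|S|\ge n/|F|$. If $o\in F$, Lemma 2.3(1) gives the bound. The same argument applies whenever $w$ is a winner of $(C,V)$.

So assume that $o\notin F$ and that $w$ is not a winner of $(C,V)$. Then $|S|\ge n/(m-1)$. Let $U$ be the set of voters who prefer some finalist to $o$. We claim that $|U|\ge n/(m-1)$.

For PC and RPC, the subelection containing $o$ has at most $m-1$ candidates, since otherwise $w$ would be a winner of $(C,V)$. A winner of that subelection has at least $n/(m-1)$ first places in it, and those voters belong to $U$.

For PV, we have $|F|\ge2$, since a sole finalist wins both subelections and hence wins $(C,V)$. In each part, therefore, at most $m-2$ candidates lie outside $F$, and none of them has more first places than that part's winners. So at least a $1/(m-1)$ fraction of each part ranks a finalist first. This proves the claim.

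Let $\delta=d(o,F)$, let $\Delta=d(o,w)\ge\delta$, and let $x(v)=d(v,o)$. By the calculation in (1):

- if $v\in U$, then $2x(v)\ge\delta$;
- if $v\in S$, then $2x(v)\ge\Delta-\delta$;
- if $v\in S\cap U$, then $w\succ_v o$, and so $2x(v)\ge\Delta$.

Summing over the voters gives
$$2\,\mathrm{cost}(o)\ge\delta|U|+(\Delta-\delta)|S|\ge\frac{n\Delta}{m-1}.$$
Hence $\mathrm{cost}(w)\le\mathrm{cost}(o)+n\Delta\le(2m-1)\,\mathrm{cost}(o)$. ∎

## 4 Related Work

Control by partition is due to Bartholdi, Tovey, and Trick (1992). Hemaspaandra, Hemaspaandra, and Rothe (2007) introduced destructive control and the TE and TP rules. Hemaspaandra, Hemaspaandra, and Menton (2020) found the first collapses. Carleton et al. (2024) completed the general classification and introduced the functions $f_{\mathcal E\text{-}\mathcal T}$, on which our question rests. Chavrimootoo et al. (2026) extended that classification to further systems by axiomatic methods. Bui et al. (2025) study approximation for control, but their objective is the chair's effort. We know of no earlier study of the distortion of the standard control types.

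Metric distortion was introduced by Anshelevich et al. (2018). The two-voter example in Theorem 3.7 is a version of their tight example for Copeland. Kempe (2020) bounded the distortion along chains of pairwise victories. Anagnostides, Fotakis, and Patsilinakos (2022) analyzed knockout tournaments. These bounds grow linearly with the number of steps, but they concern pairwise comparisons. Lemma 3.1 assumes nothing about the system beyond its distortion. Its proof applies the biased metrics of Charikar and Ramakrishnan (2022) after shifting their levels.

The closest work is that of Chen, Cheng, and Wang (2026). To save communication, they run plurality veto along a tree of voter groups, and they prove the bound $2h+1$ at height $h$. The voter-partition case of Theorem 3.6 is essentially their bound for $h=2$. For systems without the matching property, they obtain a bound that may be exponential in the number of rounds. Theorem 3.2 gives a linear bound for every strongly voiced system of finite distortion, and it allows candidate and voter partitions to be mixed.

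Two other two-stage models have been studied through distortion. In the primaries of Borodin et al. (2024), a party's voters choose among that party's candidates, so both sets are split at once. In distributed voting (Anshelevich, Filos-Ratsikas, and Voudouris, 2022), the second stage works from the districts' representatives. In partition control, by contrast, the whole electorate votes in the final round.

## 5 Comments on Checking

No proof above relies on a computer search. The only outside theorem used without proof is the existence of a matchable candidate. It is needed for Theorem 3.6 and supplies the default system in Theorem 3.4. The lower bounds in Theorems 3.5, 3.7, and 3.8 do not depend on it. Every metric we construct is either placed on a line or given by levels and radii, so it can be checked one kind of vote at a time.

## 6 Conclusions and Open Problems

The table summarizes the results. All systems in it are strongly voiced.

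| Systems | Ties promote | Ties eliminate |
|---|---|---|
| Any system of distortion $D$ | at most $2D+1$; attained for each $D>2+\sqrt5$ | at most $2D+1$ if resolute; otherwise $\infty$ for PC and RPC |
| Best resolute system, each type | 5 | 5 |
| Best system, chair chooses the action (NUW) | 5 | 5 |
| Best neutral system, chair chooses the action (NUW) | 5 | $\infty$ |
| Plurality with $m$ candidates | $2m-1$ | $\infty$, already for $m=3$ |

Several questions remain. When the system may tie and the chair is confined to a single type, we have shown that the optimum is 5 for six of the twelve types. For the other six we have only the upper bound 5 and the uncontrolled lower bound 3. Those types are CC-PC-TP-UW, CC-PV-TE-UW, and the four constructive RPC-TP and PV-TP types. The proof of Theorem 3.8 uses the chair's freedom to send any set of candidates directly to the final round, and RPC and PV do not offer that freedom.

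We also do not know the largest price, under TP, of a system of distortion $D$ when $3\le D\le2+\sqrt5$. Finally, it would be interesting to know the best price for randomized systems that use fresh random choices in each round.
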